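# Near-optimal misclassification rates for distributed large-margin ensembles with limited communication

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed data are often classified by training support vector machines (SVMs) on separate blocks and combining them. This paper studies how accurate any such ensemble can be. Each of $m$ machines holds $n$ independent examples from a distribution with margin $\gamma$ in the unit ball of $\mathbb R^D$, and $N=mn$. For $T\le\sqrt m$ rounds of communication, we give a tuning-free SVM ensemble with expected misclassification rate $O(\ln N/(\gamma^2nT^2))$. Our main theorem shows that this is optimal in the worst case, up to a factor $\ln^4N$, whenever $\gamma^2nT^2\ge1$. The lower bound allows arbitrary messages, base classifiers and combination rules. For an absolute constant $a$, it assumes $(m\ln N)^a\le\gamma^{-2}\le\min\{N,D\}$, at most $\gamma^{-4}(m\ln N)^{-a}$ bits in training, and at most $\gamma^{-2}(m\ln N)^{-a}$ bits per prediction. In this range, and up to logarithms, one round is no better than one machine, and $\sqrt m$ rounds are needed to reach the accuracy of the pooled data. The proof removes rounds of communication by Markov resampling.

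**Keywords:** SVM; tuning-free ensemble; distributed learning; misclassification rate; Markov sampling; round elimination

**Mathematics Subject Classification:** 68Q32, 68Q11, 65C40

## 1. Introduction

The support vector machine (SVM) [1] learns a distribution with margin $\gamma$ from $N$ examples with misclassification rate about $1/(\gamma^2N)$. When the examples are stored on $m$ machines, both training and hyperparameter selection become expensive. Jiang et al. [2] proposed a tuning-free SVM ensemble, called SNHT, which they ran separately on each block of data. Their theory concerns one machine, and their evidence for the distributed version is experimental. This raises a basic question. Can an ensemble of locally trained classifiers be as accurate as an SVM trained on the pooled data, and how much interaction does this take?

Several positive results are known. Zhang et al. [3] analyzed one-shot averaging for smooth, strongly convex risks. Lian and Fan [4] and Wang et al. [5] studied distributed linear SVMs under regularity conditions on the density. Wang et al. [6] obtained logarithmically many rounds for least squares. McDonald et al. [7] trained a distributed perceptron with a number of rounds polynomial in $1/\gamma$. Balcan et al. [8] and Daumé et al. [9] showed that boosting needs only logarithmically many rounds, if each round transmits enough examples to train a classifier.

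Less is known about lower bounds. Arjevani and Shamir [10] proved multi-round bounds for convex optimization under a structural assumption on the algorithm. They noted that their constructions do not cover randomly partitioned data, and asked for multi-round bounds without that assumption. Woodworth et al. [11] settled a stochastic gradient model and left open the methods that solve local subproblems. Kane et al. [12] studied classification with adversarially partitioned samples. Dagan and Feldman [13] proved that large-margin learning needs interaction when each user holds one example and sends few bits, but their bound is for one round.

Three difficulties separate these results from our question. First, a lower bound on a convex risk says nothing about the misclassification rate, since a nonlinear ensemble may classify well without solving the convex problem. Second, base classifiers such as forests or kernel machines need never be transmitted, because they can vote from their own machines. Third, all blocks come from one distribution, so the machines share much of their information. This paper addresses all three. The main contributions are as follows.

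- We give an SVM ensemble with no hyperparameter to tune. It sends one vector per machine per round and has misclassification rate $O(\ln N/(\gamma^2n\min\{T^2,m\}))$.
- We prove a lower bound that matches up to logarithms, for all ensembles under the margin and communication conditions stated in the abstract. We know of no published multi-round bound of this kind for the misclassification rate.
- We introduce a round elimination argument for machines that hold noisy partial views of one random matrix. It replaces a round of long messages by a short Metropolis chain.

Section 2 gives the definitions and Section 3 the algorithm. Section 4 states the tools and the main results. Section 5 discusses the assumptions, and Section 6 concludes. The proofs are in the appendices.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We put $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letter $c$ denotes a positive absolute constant that may change from line to line.

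### 2.1. SVM algorithm

Let $\rho$ be a distribution on $\{x\in\mathbb R^D:\|x\|\le1\}\times\{-1,1\}$. The misclassification rate of a classifier $f$ is $L(f)=\mathrm P\{f(x)\ne y\}$. The hinge risk of $w\in\mathbb R^D$ is $\mathcal R(w)=\mathbb E(1-y\langle w,x\rangle)_+$.

There are $m\ge2$ machines, each holding $n$ of $N=mn$ independent examples from $\rho$. Let $\mathcal R_i$ be the empirical hinge risk on machine $i$. Its SVM with center $u$ is
$$h_i(u)=\arg\min_w\{\mathcal R_i(w)+\lambda\|w-u\|^2\}.\tag{2.1}$$

**Definition 2.1.** *The distribution $\rho$ has margin $\gamma$ if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely.*

### 2.2. Distributed ensembles

The machines have shared randomness and unlimited computing power. In one *round*, they simultaneously broadcast prefix-free binary messages. Each message is an arbitrary measurable function of the sender's input, the earlier rounds and the shared randomness.

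**Definition 2.2.** *A $(T,C,C')$-ensemble is trained in at most $T$ rounds, with at most $C$ bits in total. To classify a point $x$, every machine sends a vote. This is a string depending on $x$, its own data, the training transcript and the shared randomness. The votes have at most $C'$ bits in total. The prediction $f(x)$ is any function of $x$, the votes, the transcript and the shared randomness.*

With $C'=0$, this covers every protocol that outputs a classifier determined by its transcript. With $C'=m$, it covers every way of combining the predicted labels of $m$ local classifiers, however large those classifiers are.

### 2.3. The Lanczos game

A GOE matrix $W$ of order $d$ is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. Put $\bar W=W/\sqrt d$. Let $v_0$ be an independent uniform unit vector. The *Lanczos vectors* $v_k=v_k(W,v_0)$ are obtained by applying Gram–Schmidt to $v_0,Wv_0,W^2v_0,\dots$. We set $v_{-1}=0$.

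**Definition 2.3.** *In the Lanczos game, machine $i$ observes*
$$Y_i=P_iW+\sigma Z_i.$$
*Here $P_i$ is a known $\nu\times d$ matrix with $\|P_i\|\le1$ and $\nu\le d/2$, and the $Z_i$ are independent standard Gaussian matrices. A $(t,C,b)$-strategy sends at most $C$ bits in three phases:*

1. *an offline phase, after which $v_0$ is announced;*
2. *a short phase of at most $b$ bits;*
3. *$t$ ordinary rounds.*

*The first two phases may have any number of rounds. The output $q$ is a function of $v_0$, the transcript and the shared randomness, with $\|q\|\le1$. Let $V(d,\sigma,K;t,C,b)$ be the supremum of $\mathbb E\langle q,v_K\rangle$ over all strategies and all choices of the $P_i$.*

The notation suppresses $\nu$ and the number of machines. Since $V$ is a supremum, we may fix the shared randomness, or let the $P_i$ depend on it.

## 3. Algorithm and computational complexity

### 3.1. The tuning-free ensemble

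**Algorithm 1**

**Input:** the $m$ blocks and an integer $T\ge1$.

1. Set $r=\min\{T,\lfloor\sqrt m\rfloor\}$, $\lambda=4\ln N/n$ and $w_0=u_0=0$.
2. For $k=1,\dots,r-1$:
   - Machine $i$ broadcasts $\delta_i$, a rounding of $h_i(u_{k-1})-u_{k-1}$ with Euclidean error at most $1/m$.
   - Set $w_k=(u_{k-1}+\frac1m\sum_i\delta_i)/(1+16/r^2)$.
   - Set $u_k=w_k+\frac{k-1}{k+2}(w_k-w_{k-1})$.

**Output:** $f(x)=\mathrm{sgn}\big(\sum_i\mathrm{sgn}\langle h_i(w_{r-1}),x\rangle\big)$, where $\mathrm{sgn}(0)=1$.

**Remark 3.1.** *The algorithm uses neither $\gamma$ nor validation data. It minimizes the multi-task objective of Evgeniou and Pontil [14]. Acceleration on Moreau envelopes was suggested in [10]. Our analysis combines these ideas with the PAC-Bayes margin argument of Langford and Shawe-Taylor [15].*

### 3.2. Computational complexity

Each machine solves $r$ SVM problems of size $n$. Since $\mathcal R_i$ is $1$-Lipschitz, $\|h_i(u)-u\|\le1/(2\lambda)$. Thus each message has $O(D\ln(ND))$ bits, and each vote has one bit.

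## 4. Estimating the generalization ability

The lower bound has two parts. We show that few rounds cannot predict a distant Lanczos vector. We then build a classification problem in which any accurate ensemble would yield such a prediction.

### 4.1. Main tools

We use three known results.

**Lemma 4.1.** *[16, 17] Let $\xi$ be a standard Gaussian vector.*

*(i) If $F$ is $\kappa$-Lipschitz, then $\mathrm{Var}\,F(\xi)\le\kappa^2$ and $\mathrm P\{F(\xi)-\mathbb EF(\xi)>s\}\le e^{-s^2/(2\kappa^2)}$ for $s>0$.*

*(ii) If $\mathrm P\{\xi\in R\}=p>0$, then $\|\mathbb E[\xi\mid\xi\in R]\|^2\le2\ln(1/p)$.*

*(iii) A standard Gaussian $\nu\times d$ matrix has expected norm at most $\sqrt\nu+\sqrt d$. Also, $\mathrm P\{\|\bar W\|>2+s\}\le2e^{-ds^2/4}$ for $s>0$.*

**Lemma 4.2.** *(Tridiagonalization of the GOE [18].) We have $Wv_k=\beta_kv_{k-1}+\alpha_kv_k+\beta_{k+1}v_{k+1}$, where $\alpha_k\sim N(0,2)$ and $\beta_k\sim\chi_{d-k}$ for $k\ge 1$, and $\alpha_0\sim N(0,2)$.*

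*Let $\mathcal L_j=(v_0,\dots,v_j,\alpha_0,\dots,\alpha_j,\beta_1,\dots,\beta_j)$. Let $Q$ be an isometry, determined by $\mathcal L_j$, from $\mathbb R^{d-j-1}$ onto $\{v_0,\dots,v_j\}^\perp$. Then*
$$W=W_0+Qzv_j^\top+v_jz^\top Q^\top+QW'Q^\top.\tag{4.1}$$
*Here $W_0$ is determined by $\mathcal L_j$, the vector $z$ is standard Gaussian, $W'$ is GOE, and $\mathcal L_j,z,W'$ are independent. Moreover, $v_{j+1+k}=Qv_k(W',z/\|z\|)$.*

**Lemma 4.3.** *[19, Proposition 2] Let $G$ be the sum of a convex function with $\beta$-Lipschitz gradient and a closed convex function, and let $w^\circ$ minimize $G$. Run the accelerated proximal gradient method from $0$, with step $1/\beta$, momentum $\frac{k-1}{k+2}$, exact proximal steps and gradient errors $e_1,e_2,\dots$. Then for $k\ge1$,*
$$G(w_k)-G(w^\circ)\le\frac{2\beta}{(k+1)^2}\Big(\|w^\circ\|+\frac2\beta\sum_{l\le k}l\|e_l\|\Big)^2.$$

The following propositions are proved in Appendix A. Define the Chebyshev polynomials by $p_0=1$, $p_1(s)=s$ and $p_{k+1}(s)=sp_k(s)-p_{k-1}(s)$. Let $\hat W$ be $\bar W$ with its eigenvalues clipped to $[-2,2]$, and put $F_k=p_k(\hat W)$.

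**Proposition 4.1.** *For $0\le k\le\sqrt d/2$, we have $\|F_k\|\le k+1$ and*
$$\|\bar Wv_k-v_{k-1}-v_{k+1}\|_{L^2}\le\frac c{\sqrt d},\qquad\|v_k-F_kv_0\|_{L^2}\le\frac{ck^2}{\sqrt d}.\tag{4.2}$$

The next result says that one machine cannot predict $v_j$. This remains true with long advice chosen before $v_0$ and short advice chosen after it. For a sufficiently large absolute constant $c_0$, put
$$\Delta(C,b)=j^3\sqrt{\frac C{d^2}+\frac bd}+\Big(\frac34\Big)^{j/4}+\frac{c_0^j}{d^{1/4}}.$$

**Proposition 4.2.** *Let $1\le j\le\sqrt d/2$ and $C,b\ge1$. Let $P$ be a fixed matrix with at most $d/2$ rows, and let $W,\omega,v_0$ be independent. Let $\Theta$ be a function of $(W,\omega)$ with at most $2^C$ values. Let $\Psi$ be a function of $(W,\omega,v_0)$ with at most $2^b$ values. If a matrix $M$ is a function of $(PW,\omega,v_0,\Theta,\Psi)$, then*
$$\mathbb E\|Mv_j\|\le\frac{cj^3}{\sqrt d}\,\mathbb E\|M\|_F+c\,\Delta(C,b)\,\|M\|_{L^2}.$$

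We next describe the Markov resampling step. Let $\Lambda_1,\dots,\Lambda_m:\mathbb R^d\to(0,1]$ be smooth. Let $\pi$ have density proportional to $\prod_i\Lambda_i$ with respect to the standard Gaussian law. Split the coordinates into $s\le d$ blocks of size at most $2d/s$.

Start from a state with law $\pi$, and let $g$ be an independent standard Gaussian vector. At step $k=1,\dots,s$, form $z^+$ from the current state $z$ by replacing its $k$th block with that of $g$. Machine $i$ approves independently with probability $\min\{1,\Lambda_i(z^+)/\Lambda_i(z)\}$. The chain moves to $z^+$ if all machines approve. This acceptance rule is the factorized Metropolis filter [20].

**Proposition 4.3.** *The final state has law $\pi$. The expected fraction of rejected steps is at most $2s^{-1/2}\sum_i\mathbb E_\pi\|\nabla\ln\Lambda_i\|$.*

This chain can remove an ordinary round, or shrink the short phase.

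**Proposition 4.4.** *Consider the game with $m$ machines. Let $j\ge1$, $j+2\le K\le\sqrt d/4$ and $d'=d-j-1\ge2\nu$. Let $1\le s\le d'$, $1\le b\le C$, $0<\sigma_0\le\sigma$ and $\sigma'=(\sigma^2-\sigma_0^2)^{1/2}$. Then*
$$V(d,\sigma,K;t,C,b)\le V(d',\sigma',K-j-1;t',C+ms,ms)+cK\Big(\frac{m\eta}{\sigma_0\sqrt s}\Big)^{1/4}+\frac{cK^2}{\sqrt d}$$
*in each of the following cases:*

*(I) $t'=t-1\ge0$ and $\eta=\sqrt d\,\Delta(C,b)$;*

*(II) $t'=t$ and $\eta=j^2\sqrt{C/d}+\sqrt b\,\Delta(C,b)$.*

Alternating the two cases gives the following bound.

**Proposition 4.5.** *There are absolute constants $a_0,\Gamma_0$ with the following property. Let $\Gamma\ge\Gamma_0$ and $1\le t\le\Gamma$. There is a positive even integer $K\le a_0t\ln\Gamma$, depending only on $t$ and $\Gamma$, such that*
$$V(d,1/\Gamma,K;t,C,0)\le\Gamma^{-3}$$
*whenever there are at most $\Gamma$ machines, $d\ge\Gamma^{a_0}$, $\nu\le d/4$ and $C\le d^2\Gamma^{-a_0}$.*

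### 4.2. Main results

**Theorem 4.1.** *For every distribution $\rho$, the output of Algorithm 1 satisfies*
$$\mathbb EL(f)\le\inf_w\Big\{14\,\mathcal R(w)+\frac{1800(\|w\|^2+1)\ln N}{nr^2}\Big\},\qquad r=\min\{T,\lfloor\sqrt m\rfloor\}.$$
*In particular, if $\rho$ has margin $\gamma$, then $\mathbb EL(f)\le3600\ln N/(\gamma^2nr^2)$.*

**Theorem 4.2.** *There are absolute constants $a,c_1>0$ with the following property. Suppose that $1\le T\le\sqrt m$ and*
$$(m\ln N)^a\le\gamma^{-2}\le\min\{N,D\},\qquad C\le\frac{\gamma^{-4}}{(m\ln N)^a},\qquad C'\le\frac{\gamma^{-2}}{(m\ln N)^a}.\tag{4.3}$$
*Let $1/(4m)\le\varepsilon\le1/4$. For every $(T,C,C')$-ensemble, there is a distribution with margin $\gamma$ on which*
$$\mathbb EL(f)\ge\Big(\frac12-\varepsilon\Big)\min\Big\{1,\frac{c_1\varepsilon^4}{\gamma^2nT^2\ln^3N}\Big\}.$$

**Corollary 4.1.** *Let $D=\gamma^{-2}$ satisfy $(m\ln N)^{2a}\le D\le N$, and let $C,C'$ equal their bounds in (4.3). Let $\mathcal E_T$ be the minimax value of $\mathbb EL(f)$ over $(T,C,C')$-ensembles and distributions with margin $\gamma$. Then for every $T\ge1$,*
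$$\frac{\psi_T}{c\ln^3N}\le\mathcal E_T\le c\,\psi_T\ln N,\qquad\psi_T=\min\Big\{1,\frac1{\gamma^2n\min\{T^2,m\}}\Big\}.$$

These results are proved in Appendix B.

**Remark 4.1.** *(1) In the range of Corollary 4.1, $T$ rounds are worth the data of about $\min\{T^2,m\}$ machines. In particular, training the blocks separately, as in [2], improves on one machine by at most logarithmic factors in the worst case. No choice of regularization, resampling or weights changes this.*

*(2) The gap can be extreme. Take $m\approx N^{1/(4a)}$ and $D=\gamma^{-2}\approx N/\ln^2N$. Algorithm 1 with $T=\lfloor\sqrt m\rfloor$ has error $O(1/\ln N)$. Every ensemble obeying (4.3) with $T=o(\sqrt m/\ln^{5/2}N)$ has worst-case error at least $1/2-o(1)$.*

## 5. Discussions and explanations

### 5.1. The assumptions

Some limit on the number of bits is necessary. When $D=\gamma^{-2}$, distributed boosting [8, 9] sends about $D$ examples of dimension $D$ per round and needs only logarithmically many rounds. Hence the order $\gamma^{-4}$ in (4.3) is correct up to powers of $m\ln N$.

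The exponent $a$ given by our proof is large, and we have not optimized it. Theorem 4.2 therefore concerns problems whose complexity $\gamma^{-2}$ is much larger than $m$. It is a worst-case statement and does not contradict the experiments in [2]. Theorem 4.1 also applies to noisy data, but it does not assert Bayes consistency there.

### 5.2. Explanation of the lower bound

Random matrices give hard instances for algorithms restricted to matrix-vector products [21, 22]. Those arguments condition on the products already computed, which is not possible for arbitrary messages. We use round elimination [23] instead. As in [24], we measure the sensitivity of a message through its score function.

The machines first play one round offline, with a starting vector of their own choosing. This round has little dependence on the vector $z$ in (4.1). A short Metropolis chain can therefore move $z$ close to a new starting vector while exactly preserving its law given the transcript.

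If we only repeated this step, the chain would grow by a polynomial factor each time, and the argument would stop after logarithmically many rounds. Case (II) of Proposition 4.4 prevents this. It has $\sqrt b$ in place of $\sqrt d$, so it replaces a short chain by a much shorter one.

## 6. Conclusions

In the range of Corollary 4.1, we have determined the minimax misclassification rate of distributed large-margin ensembles for every number of rounds, up to logarithmic factors. A majority vote of tuning-free SVMs attains it, and richer base classifiers or combination rules cannot do substantially better. It remains open to remove the logarithmic gap and to find the smallest admissible exponent $a$.

## Appendix A. Proofs of the propositions

**Proof of Proposition 4.1.** Since $p_k(2\cos\vartheta)=\sin((k+1)\vartheta)/\sin\vartheta$, we have $|p_k|\le k+1$ on $[-2,2]$. For $1\le l\le\sqrt d$,
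$$\mathbb E(\beta_l-\sqrt d)^2\le\mathbb E(\beta_l^2-d)^2/d\le3.$$
Lemma 4.2 now gives the first bound in (4.2).

By Lemma 4.1(iii), $\|\hat W-\bar W\|_{L^2}\le c/\sqrt d$. Hence $e_l=v_{l+1}+v_{l-1}-\hat Wv_l$ satisfies $\|e_l\|_{L^2}\le c/\sqrt d$. Solving this recurrence gives
$$v_k=F_kv_0+\sum_{l<k}F_{k-1-l}\,e_l,$$
which proves the second bound. ∎

**Proof of Proposition 4.2.** By rotation invariance, assume that the rows of $P$ are supported on the first $\lfloor d/2\rfloor$ coordinates. Let $\mathcal H$ be generated by the entries $W_{kl}$ with $\min\{k,l\}\le d/2$. Then $PW$ is $\mathcal H$-measurable. Put $\bar F=\mathbb E[F_j\mid\mathcal H]$ and $\|A\|_*^2=\mathbb E\|A\|_F^2/d$.

*Step 1: the conditional mean.* Define
$$H_{kl}=d^{-j/2}\sum W_{i_0i_1}\cdots W_{i_{j-1}i_j},$$
where the sum is over distinct indices $i_0=k,i_1,\dots,i_j=l$. The monomials in each entry are orthonormal, so $1-j^2/d\le\|H\|_*^2\le1$.

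Each of these monomials is orthogonal to every other monomial of degree at most $j$. Since $p_j$ is monic, it has the same coefficient in $p_j(\bar W)_{kl}$ as in $H_{kl}$. Therefore $\mathbb E\langle p_j(\bar W),H\rangle=\mathbb E\|H\|_F^2$.

For $|s|\ge1$ we have $|p_j'(s)|\le j2^j|s|^j$, so Lemma 4.1(iii) gives $\|F_j-p_j(\bar W)\|_*\le c^j/\sqrt d$. Also, $\|F_j\|_*=\|F_jv_0\|_{L^2}\le1+cj^2/\sqrt d$ by (4.2). Expanding the square yields $\|F_j-H\|_*^2\le c^j/\sqrt d$.

The matrix $\mathbb E[H\mid\mathcal H]$ retains only those paths whose every edge meets the first half of the coordinates. By considering alternate edges, we see that there are at most $d^{j+1}(3/4)^{j/2}$ such paths. Hence
$$\|\bar Fv_0\|_{L^2}=\|\bar F\|_*\le(3/4)^{j/4}+c_0^jd^{-1/4}.\tag{A.1}$$

*Step 2: the fluctuation.* Condition on $\mathcal H$ and $\omega$. Let $\xi$ be the standard Gaussian vector generating the remaining entries of $W$. Markov's polynomial inequality gives $|p_j'|\le j^3$ on $[-2,2]$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Thus $\xi\mapsto F_j$ is $\kappa$-Lipschitz in that norm, with $\kappa=j^3\sqrt{2/d}$.

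For fixed values $\theta,\psi,v$ of $\Theta,\Psi,v_0$, the matrix $M$ is fixed. Define
$$X_{\theta\psi v}=\frac{\big(\|M(F_j-\bar F)v\|-\kappa\|M\|_F\big)_+}{\|M\|},$$
with value $0$ if $M=0$. The variance bound in Lemma 4.1(i), applied to each row of $M$, gives $\mathbb E_\xi\|M(F_j-\bar F)v\|\le\kappa\|M\|_F$. The tail bound then gives $\mathrm P\{X_{\theta\psi v}>s\}\le e^{-s^2/(2\kappa^2)}$.

By a union bound over $\psi$, the function
$$\Phi_\theta(\xi)=\big(\mathbb E_v\max_\psi X_{\theta\psi v}^2\big)^{1/2},\qquad v\text{ uniform on the sphere},$$
has mean at most $c\kappa\sqrt b$. It is $(\kappa/\sqrt d)$-Lipschitz, because $\mathbb E_v\|Av\|^2=\|A\|_F^2/d$ for every $A$. A second union bound gives $\mathbb E\max_\theta\Phi_\theta^2\le c\kappa^2(b+C/d)$. Since $v_0$ is independent of $(W,\omega,\Theta)$, the same bound holds for $\mathbb EX_{\Theta\Psi v_0}^2$.

Finally,
$$\|Mv_j\|\le\kappa\|M\|_F+\|M\|\big(X_{\Theta\Psi v_0}+\|\bar Fv_0\|+\|v_j-F_jv_0\|\big).$$
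The Cauchy–Schwarz inequality, (A.1) and (4.2) complete the proof. ∎

**Proof of Proposition 4.3.** Write $\Lambda=\prod_i\Lambda_i$. Let $\mathbb E_0$ denote expectation when $z$ and $g$ are independent standard Gaussian vectors. Under this law, $(z,z^+)$ is exchangeable. The product of $\Lambda(z)$ and the acceptance probability is $\prod_i\min\{\Lambda_i(z),\Lambda_i(z^+)\}$, which is symmetric. Hence each step preserves $\pi$, and step $k$ is rejected with probability
$$\varrho_k=\frac{\mathbb E_0\big[\Lambda(z)-\prod_i\min\{\Lambda_i(z),\Lambda_i(z^+)\}\big]}{\mathbb E_0\Lambda(z)}.$$

We use the rotation argument of Maurey and Pisier [25]. For $0\le\vartheta\le\pi/2$, let $z(\vartheta)$ be $z$ with its $k$th block replaced by $z_k\cos\vartheta+g_k\sin\vartheta$. The running minima $\mu_i(\vartheta)=\min_{0\le\phi\le\vartheta}\Lambda_i(z(\phi))$ are Lipschitz. Almost everywhere,
$$-\frac{d}{d\vartheta}\prod_i\mu_i(\vartheta)\le\Lambda(z(\vartheta))\sum_i\big|\langle\nabla\ln\Lambda_i(z(\vartheta)),z'(\vartheta)\rangle\big|.$$
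The vector $z(\vartheta)$ is standard Gaussian, and $z'(\vartheta)$ is an independent standard Gaussian vector on block $k$. Integrating over $\vartheta$ gives $\varrho_k\le2\sum_i\mathbb E_\pi\|\nabla_k\ln\Lambda_i\|$, where $\nabla_k$ is the gradient on that block. Summing over $k$ and using $\sum_k\|\nabla_k\ln\Lambda_i\|\le\sqrt s\,\|\nabla\ln\Lambda_i\|$ proves the claim. ∎

**Proof of Proposition 4.4.** Fix a deterministic strategy for the larger game. Let $\Pi$ be the transcript of its offline and short phases, together with its first ordinary round in case (I). For fixed $v_0$, the inputs producing $\Pi$ form a product set $R_1\times\dots\times R_m$. Here $R_i$ consists of the inputs on which machine $i$ would send its own part of $\Pi$, given the earlier messages.

*Step 1: the conditional law of $z$.* Split the noise as
$$Y_i=\tilde Y_i+\sigma_0Z_i,\qquad\tilde Y_i=P_iW+\sigma'\tilde Z_i,$$
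with independent standard Gaussian matrices $Z_i,\tilde Z_i$. By (4.1),
$$\tilde Y_i=\tilde Y_i(z)=P_i(W_0+Qzv_j^\top+v_jz^\top Q^\top)+B_i,\qquad B_i=P_iQW'Q^\top+\sigma'\tilde Z_i.$$
Let $\Lambda_i(z)$ be the probability that $\tilde Y_i(z)+\sigma_0Z\in R_i$ for a fresh standard Gaussian $Z$. Almost surely this function is smooth and positive. Given $\mathcal G=(\mathcal L_j,W',B_1,\dots,B_m,\Pi)$, the vector $z$ has the law $\pi$ of Proposition 4.3.

Let $A_i=\mathbb E[Z_i\mid W,\tilde Y_1,\dots,\tilde Y_m,v_0,\Pi]$. By the product structure, $A_i$ is the mean of $Z$ conditioned on $\tilde Y_i+\sigma_0Z\in R_i$. Differentiating the Gaussian density gives
$$\nabla\ln\Lambda_i(z)=\sigma_0^{-1}Q^\top M(A_i)v_j,\qquad M(A)=P_i^\top A+A^\top P_i.\tag{A.2}$$
The linear map $M$ increases both the operator and the Frobenius norm by a factor of at most $2$. We claim that
$$\mathbb E\|M(A_i)v_j\|\le c\eta.\tag{A.3}$$

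*Step 2: proof of (A.3) in case (I).* The transcript has conditional entropy at most $C\ln2$, so Lemma 4.1(ii) gives $\mathbb E\|A_i\|_F^2\le2C\ln2$. Jensen's inequality gives $\mathbb E\|A_i\|^2\le\mathbb E\|Z_i\|^2\le cd$.

The messages in a round are simultaneous. Thus $R_i$ does not depend on the other machines' messages in the first ordinary round. Consequently $A_i$ is a function of $P_iW$, the noise matrices, $v_0$, the offline transcript and the short transcript. Proposition 4.2 applies, with $\omega$ the collection of noise matrices, and gives (A.3).

*Step 3: proof of (A.3) in case (II).* Put $k=\lceil C/b\rceil$. Run the short phase $k$ times on the same inputs, after the same offline phase, with independent starting vectors. Let $A^{(l)}$ be the conditional mean of $Z_i$ given $W$, all the matrices $\tilde Y_{i'}$, the offline transcript, and the first $l$ starting vectors and short transcripts.

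These matrices form a martingale, and Lemma 4.1(ii) gives
$$\mathbb E\|A^{(l)}\|_F^2\le2(C+lb)\ln2.$$
For $l=k$ the right side is at most $3kb$. Hence some $1\le l\le k$ satisfies $\mathbb E\|A^{(l)}-A^{(l-1)}\|_F^2\le3b$.

Regard the $l$th run as the actual one. Then $A_i$ is the conditional expectation of $A^{(l)}$ given $(W,\tilde Y_1,\dots,\tilde Y_m,v_0,\Pi)$, and these variables determine $v_j$. By Jensen's inequality,
$$\mathbb E\|M(A_i)v_j\|\le\mathbb E\|M(A^{(l-1)})v_j\|+\mathbb E\|M(A^{(l)}-A^{(l-1)})v_j\|.$$

The vector $v_0$ is independent of $(A^{(l-1)},F_j)$, and $\mathbb E\|A^{(l-1)}\|_F^2\le3C$. By Proposition 4.1, the first term is at most $cj^2\sqrt{C/d}$.

By the product structure, $A^{(l)}-A^{(l-1)}$ is a function of $\tilde Y_i$, the starting vectors and the transcripts. Apply Proposition 4.2 with the first $l-1$ starting vectors included in $\omega$. Take $\Theta$ to consist of the offline transcript and the first $l-1$ short transcripts, which have at most $2C$ bits together. The second term is then at most $c\sqrt b\,\Delta(C,b)$. This proves (A.3).

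*Step 4: a strategy for the smaller game.* The machines draw $\mathcal L_j$ and $z$ from shared randomness and use the matrices $P_i'=P_iQ$. Machine $i$ receives $Y_i'=P_iQW'+\sigma'Z_i'$ and forms
$$B_i=Y_i'Q^\top+\sigma'Z_i''(I-QQ^\top)$$
with fresh Gaussian noise $Z_i''$. It then forms $Y_i$. All these variables have the joint law described in Step 1.

In the new offline phase, the machines generate $\Pi$. Afterwards machine $i$ knows $\Lambda_i$.

When the new starting vector $v_0'$ is announced, they multiply it by an independent shared $\chi_{d'}$ variable to obtain a standard Gaussian vector $g$. In the new short phase, they run the chain of Proposition 4.3 from $z$. This takes $ms$ bits, and every machine knows the final state $z^*$.

Machine $i$ now draws a new input from the law of $\tilde Y_i(z^*)+\sigma_0Z$ conditioned on $R_i$. The joint law of $\mathcal G$, $z^*$ and these inputs equals that of $\mathcal G$, $z$ and the original inputs. The machines run the remaining $t'$ rounds, obtain $q$ and output $Q^\top q$.

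Put $K'=K-j-1$. By Lemma 4.2, the original strategy has value $\mathbb E\langle Q^\top q,v_{K'}(W',z^*/\|z^*\|)\rangle$. The new one has value $\mathbb E\langle Q^\top q,v_{K'}(W',v_0')\rangle$. Each of the two starting vectors is uniform and independent of $W'$. By Proposition 4.1, the values differ by at most
$$K\,\mathbb E\Big\|\frac{z^*}{\|z^*\|}-\frac g{\|g\|}\Big\|+\frac{cK^2}{\sqrt d}.\tag{A.4}$$

Let $\varrho$ be the expected fraction of rejected steps. Proposition 4.3, (A.2) and (A.3) give $\varrho\le cm\eta/(\sigma_0\sqrt s)$. The vector $z^*-g$ vanishes on accepted blocks and equals $z-g$ on rejected ones. Each block satisfies $\mathbb E\|z_k-g_k\|^4\le c(d'/s)^2$, so Cauchy–Schwarz gives $\mathbb E\|z^*-g\|^2\le cd'\sqrt\varrho$.

The norm in (A.4) is at most $2\|z^*-g\|/\|g\|$. Since $\mathbb E\|g\|^{-2}=1/(d'-2)$, its expectation is at most $c\varrho^{1/4}$. ∎

**Proof of Proposition 4.5.** Let $m\le\Gamma$ be the number of machines. Set $\theta=\Gamma^{-60}$ and $\sigma_0=\Gamma^{-2}$. Let $j$ be the least even integer with $(3/4)^{j/4}\le\theta^2$, and put
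$$K=2t(j+1)+j,\qquad s_1=\lceil\theta^4d\rceil,\qquad s_2=\lceil\theta^3d\rceil.$$
For large $\Gamma_0$, we have $j^3\le\Gamma$ and $K\le\Gamma^2$.

Starting with the short-phase budget $b=ms_1$, apply Proposition 4.4 a total of $2t$ times, alternating cases (I) and (II). There is enough noise, because $2t\sigma_0^2\le\Gamma^{-2}$. For large $a_0$, the following hold throughout: the dimension is at least $d/2$, the total number of bits is at most $\theta^6d^2$, and the last term of $\Delta$ is at most $\theta^2$.

- In case (I), use $b=ms_1$ and $s=s_2$. Then $\Delta\le c\Gamma^{3/2}\theta^2$, so $\eta/\sqrt s\le c\Gamma^{3/2}\theta^{1/2}$.
- In case (II), use $b=ms_2$ and $s=s_1$. Then $\Delta\le c\Gamma^{3/2}\theta^{3/2}$ and $\eta\le c\Gamma^2\theta^3\sqrt d$, so $\eta/\sqrt s\le c\Gamma^2\theta$.

Each pair of steps removes one ordinary round and restores $b=ms_1$. The total loss is at most
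$$c\Gamma^3(\Gamma^5\theta^{1/2})^{1/4}+c\Gamma^5/\sqrt d\le c\Gamma^{-13/4}.$$
The final game has target $v_j$ and no ordinary round. Proposition 4.2 with $M=q^\top$ bounds its value by $c\Gamma^{3/2}\theta^2$. The sum is at most $\Gamma^{-3}$ for large $\Gamma_0$. ∎

## Appendix B. Proofs of the theorems

**Proof of Theorem 4.1.** Put $\lambda_0=16\lambda/r^2$ and
$$G(u)=\frac1m\sum_i\min_w\{\mathcal R_i(w)+\lambda\|w-u\|^2\}+\lambda_0\|u\|^2.$$

*Step 1: optimization.* The first term of $G$ is an average of Moreau envelopes. It is convex, and its gradient $2\lambda(u-\frac1m\sum_ih_i(u))$ is $2\lambda$-Lipschitz. Algorithm 1 is the method of Lemma 4.3 with $\beta=2\lambda$ and $\|e_l\|\le\beta/m$. Write $u=w_{r-1}$. For $r\ge2$, since $r^2\le m$,
$$G(u)\le G(w^\circ)+\frac{4\lambda}{r^2}(\|w^\circ\|+1)^2\le G(w^\circ)+\frac{\lambda_0}2(\|w^\circ\|^2+1).$$
For every $w$, strong convexity gives $G(w^\circ)+\lambda_0\|w-w^\circ\|^2\le G(w)$. Also, $\frac12\|w^\circ\|^2\le\|w\|^2+\|w-w^\circ\|^2$. Therefore
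$$\mathbb EG(u)\le\mathcal R(w)+\lambda_0(2\|w\|^2+1).\tag{B.1}$$
For $r=1$, (B.1) follows from the definition of $G(0)$.

*Step 2: generalization.* For $\phi=(\phi_0,\dots,\phi_m)\in(\mathbb R^D)^{m+1}$, give an example on machine $i$ the loss $\mathbf 1\{y\langle\phi_0+\phi_i,x\rangle\le0\}$. Let $\hat e(\phi)$ be the average loss of the $N$ examples and $e(\phi)$ its expectation. Independence gives $\mathbb E\exp\{N(\frac35e(\phi)-\hat e(\phi))\}\le1$.

Let $\mu_0$ and $\mu$ be Gaussian laws with covariance $I/(16\ln N)$, centered at $0$ and at $(u,h_1(u)-u,\dots,h_m(u)-u)$ respectively. The variational formula for relative entropy and Jensen's inequality give
$$\frac35\,\mathbb E\int e\,d\mu\le\mathbb E\Big[\int\hat e\,d\mu+\frac{\mathrm{KL}(\mu\|\mu_0)}N\Big].$$

An example with $y\langle h_i(u),x\rangle\ge1/2$ has expected loss at most $1/N$ under $\mu$. Every other example has hinge loss at least $1/2$. Moreover,
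$$\frac{\mathrm{KL}(\mu\|\mu_0)}N=\frac{2\lambda}m\Big(\|u\|^2+\sum_i\|h_i(u)-u\|^2\Big).$$
Since $\lambda/m\le\lambda_0$, the expression in square brackets is at most $2G(u)+1/N$.

If the vote errs at $(x,y)$, then $y\langle h_i(u),x\rangle\le0$ for at least half of the machines. Each of these has expected loss at least $1/2$ under $\mu$. Thus $L(f)\le4\int e\,d\mu$, and $\mathbb EL(f)\le14\,\mathbb EG(u)+7/N$.

Together with (B.1), this proves the first claim. Under margin $\gamma$, some $w$ has $\|w\|=1/\gamma\ge1$ and $\mathcal R(w)=0$, which gives the second. ∎

**Proof of Theorem 4.2.**

*Step 1: parameters.* Let $\Gamma=(m\ln N)^{a_1}$, where $a_1\le a$, so that $\Gamma\le N$. Take $K$ from Proposition 4.5 with $t=T+1$. Then $K\le2a_0T\ln N$. Set
$$\tau=\frac{\varepsilon}{2\sqrt K},\qquad J=\Big\lceil\frac{144\ln N}{\tau^2}\Big\rceil,\qquad d=\Big\lfloor\frac{\tau^2}{900J\gamma^2}\Big\rfloor,\qquad p=\min\Big\{1,\frac d{8n}\Big\}.$$

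We have $J/\tau^2\le cT^2\varepsilon^{-4}\ln^3N\le cm^5\ln^3N$. Choose the absolute constant $a_1$ so that $\Gamma\ge\max\{\Gamma_0,m+1,1800J/\tau^2\}$. Then $d\ge\gamma^{-2}/\Gamma$, $d+1\le D$ and
$$p\ge\min\Big\{1,\frac{c_1\varepsilon^4}{\gamma^2nT^2\ln^3N}\Big\}.\tag{B.2}$$
By taking $a$ large, we make $d$ exceed any fixed power of $\Gamma$ needed below, and we ensure that
$$C+dC'+cd\ln d\le d^2\Gamma^{-a_0}.\tag{B.3}$$

*Step 2: the distribution.* Draw $(W,v_0)$ as in Section 2.3 and put $\varsigma=2/\Gamma$. With probability $1-p$, an example is the *easy* example $(e_{d+1},1)$, where $e_{d+1}$ is a coordinate vector. With probability $p$ it is *hard*: its label $y$ is uniform, and $x=X/(10\sqrt d)\in\mathbb R^d$, where
$$X=\bar W\xi+\varsigma\zeta+\varsigma\zeta'+y\tau v_0$$
and $\xi,\zeta,\zeta'$ are independent standard Gaussian vectors. We impose the margin in Step 5. Until then, any point outside the unit ball is replaced by $0$ before the ensemble sees it.

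Condition on the types of the training examples and on their vectors $\xi$. Except with probability $2me^{-d/24}$, each machine has at most $d/4$ hard examples, and the matrix $G_i$ with their vectors $\xi$ as rows has norm at most $2\sqrt d$. Fix such a realization.

With $P_i=G_i/(2\sqrt d)$, padded by zero rows, and $\sigma=1/\Gamma$, we have $2Y_i=G_i\bar W+\varsigma Z_i$. Thus, once $v_0$ is announced, the players of the Lanczos game can generate their training sets and train the ensemble.

*Step 3: from a classifier to a vector.* Write $f(X)\in\{-1,1\}$ for the prediction at $X/(10\sqrt d)$, and put $f_0(u)=\mathbb E_{\zeta'}f(u+\varsigma\zeta')$. Then
$$\nabla f_0(u)=\varsigma^{-1}\mathbb E_{\zeta'}[\zeta'f(u+\varsigma\zeta')],\qquad\|\nabla f_0\|\le\varsigma^{-1},\qquad\|\nabla^2f_0\|\le2\varsigma^{-2}.\tag{B.4}$$
Let $U=\bar W\xi+\varsigma\zeta+\vartheta\tau v_0$, with fresh $\xi,\zeta$ and with $\vartheta$ uniform on $[-1,1]$. Put $\bar q=\mathbb E_{\xi,\zeta,\vartheta}\nabla f_0(U)$. For a hard test example, the fundamental theorem of calculus gives
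$$\mathbb E[yf(X)]=\tau\,\mathbb E\langle\bar q,v_0\rangle.$$
Gaussian integration by parts gives $\bar W\bar q=\mathbb E_{\xi,\zeta,\vartheta}[\xi f_0(U)]$, so $\|\bar W\bar q\|\le1$.

Let $\tilde v=\sum_{k=0}^{K/2-1}(-1)^kv_{2k+1}$. By (4.2), the sum $\bar W\tilde v$ telescopes to $v_0-(-1)^{K/2}v_K$, up to an error of $L^2$ norm at most $cK/\sqrt d$. Since $\|\tilde v\|\le\sqrt K$,
$$\mathbb E[yf(X)]\le\tau\Big(\sqrt K+|\mathbb E\langle\bar q,v_K\rangle|+\frac{cK\Gamma}{\sqrt d}\Big).\tag{B.5}$$

*Step 4: estimating $\bar q$ in the game.* Add one machine with $P_0=\xi^\top/(2\sqrt d)$, where $\xi$ is drawn from shared randomness. This machine can form $U$. In the first round it broadcasts $U'$, obtained by clipping each coordinate of $U$ to $[-d,d]$ and rounding to a multiple of $d^{-2}$. Except with probability $c/d$, we have $\|P_0\|\le1$ and $\|U-U'\|\le1/d$. If $\|P_0\|>1$, the strategy outputs $0$.

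Let $\zeta_1,\dots,\zeta_d$ be shared standard Gaussian vectors. In round $T+1$, the machines send their votes for all $d$ points $U'+\varsigma\zeta_l$. The transcript now determines
$$\hat q=\frac1d\sum_{l=1}^d\zeta_l\,f(U'+\varsigma\zeta_l),$$
whose mean over the $\zeta_l$ is $\varsigma\nabla f_0(U')$. We have $\|\hat q\|\le\kappa:=\|[\zeta_1,\dots,\zeta_d]\|/\sqrt d$, and $\mathbb E\kappa\le2$.

By (B.3), Proposition 4.5 applies to $\pm\hat q/\kappa$ for each value of the shared randomness. Hence $|\mathbb E\langle\hat q,v_K\rangle|\le2\Gamma^{-3}$. Using (B.4) to account for the rounding and the exceptional event, we obtain
$$|\mathbb E\langle\bar q,v_K\rangle|\le\Gamma^{-2}+c\Gamma^2/d.$$
So (B.5) gives $\mathbb E[yf(X)]\le2\tau\sqrt K=\varepsilon$. Removing the conditioning of Step 2, the error on a hard test example, averaged over $(W,v_0)$, is at least
$$\frac12-\frac\varepsilon2-2me^{-d/24}.\tag{B.6}$$

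*Step 5: imposing the margin.* Let
$$w=\sum_{k=0}^{J-1}(-1)^k\Big(1-\frac kJ\Big)v_{2k}.$$
Then $\langle w,v_0\rangle=1$ and $\|w\|\le\sqrt J$. By (4.2), $\bar Ww$ equals $J^{-1}\sum_{k<J}(-1)^kv_{2k+1}$, up to an error of $L^2$ norm at most $cJ/\sqrt d$.

Call $(W,v_0)$ *good* if $\|\bar W\|\le3$ and $\|\bar Ww\|\le2/\sqrt J$. This fails with probability at most $2e^{-d/4}+cJ^{3/2}/\sqrt d\le\varepsilon/8$.

For a good pair, $y\langle w,X\rangle$ is Gaussian with mean $\tau$ and variance at most $4/J+2\varsigma^2J\le6/J$. Therefore
$$y\langle w,X\rangle\ge\tau/2\quad\text{and}\quad\|X\|\le10\sqrt d,$$
except with probability at most $e^{-\tau^2J/48}+2e^{-d/2}\le2N^{-3}$.

Condition the hard examples on these two inequalities. The resulting distribution is supported in the unit ball. The unit vector $(w/\|w\|+e_{d+1})/\sqrt2$ separates it with margin at least $\tau/(30\sqrt{Jd})\ge\gamma$. The conditioning changes the joint law of the training set and a hard test example by at most $2(N+1)N^{-3}$ in total variation.

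By (B.6), some good pair therefore has expected error on hard test examples at least
$$\frac12-\frac\varepsilon2-2me^{-d/24}-\frac\varepsilon8-\frac{2(N+1)}{N^3}\ge\frac12-\varepsilon.$$
A test example is hard with probability $p$, so (B.2) completes the proof. ∎

**Proof of Corollary 4.1.** Algorithm 1 uses $O(m^{3/2}D\ln N)$ training bits and $m$ bits of votes, which fit the budgets for large $a$. Theorem 4.1 gives the upper bound. For $T\le\sqrt m$, Theorem 4.2 with $\varepsilon=1/4$ gives the lower bound.

For $T>\sqrt m$, we use the classical construction of [26]. Put mass $1/N$ on each of $e_2,\dots,e_D$ and the remaining mass on $e_1$. Give these points independent uniform labels. Every labeling has margin $D^{-1/2}=\gamma$. Each of $e_2,\dots,e_D$ is absent from the pooled sample with probability at least $1/4$. Hence every learner has expected error at least $(D-1)/(8N)$ for some labeling. ∎
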